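\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\SV}{{\cal V}}
\newcommand{\SC}{{\cal C}}
\newcommand{\SL}{{\cal L}}
\newcommand{\BR}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}

\title{Getting Feasible Estimates Under Hard Constraints:\\ A Trichotomy for the Local Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-scale solvers for the local polytope relaxation return slightly infeasible estimates. With finite potentials these can be repaired factor by factor, but this fails when some label combinations are forbidden. We determine what is possible for {\em every} finite family of hard constraints, with any number of labels and of any arity. On graphs of bounded degree the worst-case cost of restoring feasibility is linear in the violation, or a fractional power of it, or does not vanish with it at all. Which case occurs is decidable. In the first two cases we construct a local optimizing projection, which gives exactly feasible, nearly optimal points after a number of iterations independent of the model size. In the third case every message passing algorithm needs linearly many rounds, even one that maintains feasibility throughout. We also characterize the constraints for which infinite potentials can be replaced by a fixed finite number.
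\end{abstract}

\section{Introduction}

Markov random fields (MRFs) often contain hard constraints, such as orderings, exclusions, parity checks or bounded slopes. They are modeled by infinite potentials. The usual approach to inference is the local polytope relaxation \citep{Werner07}, and first order methods for it typically reach feasibility only in the limit. A feasible point, which is needed to bound the duality gap, has to be constructed separately.

\paragraph{Motivation: Why Hard Constraints Are Different.}
\citet{SS12} proposed the {\em optimizing projection} for this purpose. It fixes the node marginals and optimizes each factor independently. Its loss is proportional to the magnitude of the potentials, and they show on the constraint $x_v\le x_u$ that an infinite potential makes it useless. They conclude that this limitation is common to projection methods, and pose the construction of algorithms with feasible iterates as the way to overcome it.

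This leaves two questions. For which hard constraints can a nearly feasible estimate be repaired at a small cost? Where it cannot, does another kind of scalable algorithm help? For a single model the bound of \citet{Hoffman52} always gives a repair, but its constant depends on the model. The issue is to obtain guarantees that do not deteriorate with the size.

\paragraph{Contribution.}
We answer the first question for all finite families of constraints, and the second one for all message passing algorithms. Many constraints, including colorings and parity checks, do admit a local projection. All the others can express an equation between two distant marginals, and this defeats projections and feasible-iterate methods alike.

\paragraph{Formulation of the Main Result.}
Let $D$ be a finite label set and $\Gamma$ a finite set of non-empty relations on $D$ of arity at most $r$, where $r\ge2$. A {\em network} $I=(\SV,\SC)$ over $\Gamma$ has $n=|\SV|$ nodes. Each constraint $c\in\SC$ applies a relation $R_c\in\Gamma$ to a tuple of distinct nodes. The degree of a node is the number of constraints containing it. Nodes sharing a constraint are adjacent, which defines distances in the network.

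Let $\Delta(L)$ be the simplex of distributions on $L\subseteq D$, and let $\|\cdot\|$ be the $\ell_1$-norm. We identify a label $a$ with the unit vector $\delta_a$, and a tuple of labels with the tuple of such vectors. An {\em estimate} is a collection $\mu\in\Delta(D)^{\SV}$, and $\mu_c$ is its restriction to the nodes of $c$. The feasible set and the {\em residuals} are
\begin{equation}
P(I)=\{\mu\colon \mu_c\in\conv R_c,\ c\in\SC\},\qquad \eps_c(\mu)=\dist(\mu_c,\conv R_c)\,.
\end{equation}
The {\em local polytope} consists of the pairs $(\mu,\pi)$ in which each $\pi_c$ is a distribution on $R_c$ with marginals $\mu_c$. Its projection to $\mu$ is $P(I)$. We call $I$ {\em feasible} if $P(I)\ne\emptyset$. The best guarantee that any repair method can give is
\begin{equation}
\omega_d(\eps)=\sup\Big\{\tfrac1n\dist(\mu,P(I))\colon\ I\mbox{ feasible of degree}\le d,\ \ \tfrac1n\sum_{c}\eps_c(\mu)\le\eps\Big\}.
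\end{equation}
Throughout, $K$ and $\kappa$ are positive constants that depend only on $\Gamma$ and may change from one occurrence to the next. The constants $K_d$ and $\kappa_d$ may also depend on $d$.

\begin{theorem}\label{main}
Every $\Gamma$ belongs to exactly one of the following classes, and its class is decidable. For all sufficiently large $d$ and all $0<\eps\le1$:
\begin{itemize}
\item[(A)] $\omega_d(\eps)\le K_d\,\eps$;
\item[(B)] $\kappa_d\,\eps^{K/\log d}\le\omega_d(\eps)\le K_d\,\eps^{\kappa/\log d}$;
\item[(C)] $\omega_d(\eps)\ge\kappa$.
\end{itemize}
\end{theorem}

The classes also differ algorithmically.
\begin{itemize}
\item In (A) and (B) the upper bounds are attained by explicit local rules. On graphs of subexponential growth, such as grids, the loss is linear in both classes.
\item In (A) and (B) message passing finds a feasible point with any prescribed energy error per node in a number of rounds independent of $n$. In (C) it needs $\Omega(n)$ rounds for some fixed error.
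\item A size-independent finite value can replace infinity for every degree bound precisely in class (A).
\end{itemize}

\paragraph{Related Work on Forcing Feasibility.}
Mixing an estimate with a strictly feasible point is a classical device \citep{Robinson75}. \citet{RS09} and \citet{Meshi12} use it with the uniform distribution to restore marginalization constraints. \citet{LPJ20} restore them with the transport rounding of \citet{AWR17}. These methods do not treat forbidden tuples. \citet{KMW06} give local algorithms for packing and covering programs. With unrestricted hard constraints the relaxation is as hard as general linear programming \citep{PW13}. We are not aware of an earlier classification between these extremes.

\paragraph{Related Work on Constraint Languages.}
\citet{Kun12} and \citet{KTZ15} study the languages for which the relaxation solves the discrete problem. Our classes cut across this property: the relaxation is tight for $x\le y$, which is in (C), whereas graph $3$-coloring is in (B). Local repair of {\em labelings} is governed by dismantlability \citep{BW00,BBDL21}. Our criterion for (A) is a variant of that notion, and Lemma~\ref{frozen} is in the spirit of these works. Class (B) has no discrete repair of this kind. We also borrow the representation of fractional points by labelings of graph covers \citep{VK05}, and the pumping of tree obstructions, familiar from the theory of finite duality \citep{LLT07}.

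\paragraph{Content and Organization of the Paper.}
Section~\ref{structure} defines the three classes and proves the central fact that failure of mixing produces an exact equation between marginals. Section~\ref{projection} constructs the projections, and Section~\ref{lower} proves the lower bounds. Section~\ref{applications} draws the consequences for inference algorithms. Examples and conclusions follow in Sections~\ref{examples} and~\ref{conclusions}.

\section{Structure of Hard Constraints}\label{structure}

\subsection{Interior Tables and Wires}

\paragraph{Preliminaries.}
A labeling is {\em admissible} if it satisfies all constraints. A network is a {\em tree} if its factor graph is one. For a tree, $P(I)$ is the convex hull of the admissible labelings \citep{WJ08}.

Let $\SL$ be the smallest family of subsets of $D$ that contains $D$ and has the following property: if $R\in\Gamma$, $L_1,\dots,L_k\in\SL$ and
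\[
B=R\cap(L_1\times\dots\times L_k)\ne\emptyset\,,
\]
then the $k$ projections of $B$ belong to $\SL$. The members of $\SL$ are called {\em lists}. By induction, every list $L$ is the set of root labels of the admissible labelings of some tree. We fix one such {\em list tree} for each $L$. We call $B$ a {\em box} if its projections are exactly $L_1,\dots,L_k$. The interior of $\conv B$ is always taken in the affine hull of $\prod_i\Delta(L_i)$.

For a family $S=(S_v)_{v\in\SV}$ of label sets, let $\Phi(S)_v$ consist of all $a\in D$ such that every constraint containing $v$ allows a tuple with $a$ at $v$ and with entries from $S_u$ at its other nodes $u$. The families $L^j=\Phi^j(D,\dots,D)$ are the rounds of {\em arc consistency}. They decrease to the largest family $(L_v)$ satisfying $S\subseteq\Phi(S)$. The supports of a feasible point satisfy this inclusion, so $P(I)\subseteq\prod_v\Delta(L_v)$. The same limit is reached by projecting one constraint at a time. Hence in a feasible network each $L_v$ is a list, and each $B_c=R_c\cap\prod_{v\in c}L_v$ is a box.

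\begin{definition}
An {\em interior table} assigns to each list $L$ a distribution $\sigma_L$ with support $L$, so that for every box $B$ the point $(\sigma_{L_1},\dots,\sigma_{L_k})$ is interior to $\conv B$.
\end{definition}

\begin{definition}
A {\em wire} is a feasible network $W$ with two distinct terminal nodes $u,v$ and a vector $\ell\in\BR^D$, such that $\la\ell,\mu_u\ra=\la\ell,\mu_v\ra$ on $P(W)$ and this common value is not constant on $P(W)$.
\end{definition}

\begin{theorem}\label{tablewire}
$\Gamma$ has an interior table if and only if it has no wire. In this case arc consistency stabilizes on every feasible network within $h=3^{|D|}$ rounds.
\end{theorem}

The proof needs four lemmas. Call a relation $Q$ {\em definable} if $\conv Q$ is the projection of some $P(J)$ to a tuple of distinct nodes. Definable relations may be used when building a wire, since each use can be replaced by a copy of $J$. Composing them along a tree and projecting gives again a definable relation.

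For a feasible network, fix a rational point $(\mu,\pi)$ in the relative interior of its local polytope. Its supports are the largest possible. We denote them by $S_v$ for $\mu_v$ and by $F_c$ for $\pi_c$. The marginals at $c$ may range over only a tiny part of $\conv F_c$. The first lemma shows that another network realizes all of it.

\begin{lemma}\label{cover}
All relations $F_c$ and all sets $S_v$ are definable.
\end{lemma}
\begin{proof}
Let $N$ be a common denominator of $(\mu,\pi)$ and $[N]=\{1,\dots,N\}$. Choose maps $x_v\colon[N]\to D$ and $t_e\colon[N]\to R_e$, $e\in\SC$, whose values have frequencies $\mu_v$ and $\pi_e$. Since the marginals agree, for each $v\in e$ there is a permutation $g_{e,v}$ of $[N]$ with $x_v(g_{e,v}(j))=t_e(j)_v$.

Let $m=|F_c|$. Build a network $J$ on $\SV\times[N]^m$. For each $e\in\SC$ and $j\in[N]^m$, apply $R_e$ to the nodes $(v,g_{e,v}(j))$, $v\in e$, with the permutations acting coordinatewise. For each $i\le m$ the labeling $(v,j)\mapsto x_v(j_i)$ is admissible. Choose $j^*$ so that $t_c(j^*_1),\dots,t_c(j^*_m)$ enumerate $F_c$. Then the projection of $P(J)$ to the nodes of the constraint $(c,j^*)$ contains $\conv F_c$.

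Conversely, averaging a point of the local polytope of $J$ over $[N]^m$ gives a point of the local polytope of $I$. So no copy of $c$ carries mass outside $F_c$. Finally, $S_v$ is a projection of some $F_c$, or equals $D$ if $v$ is in no constraint.
\end{proof}

\begin{lemma}\label{fulldim}
If there is no wire, then $\mu_c$ is interior to $\conv F_c$ in the affine hull of $\prod_{v\in c}\Delta(S_v)$ for every $c$. Moreover, $\Phi(S)=S$.
\end{lemma}
\begin{proof}
Since $\pi_c$ is positive on $F_c$, the first claim follows if $\conv F_c$ has full dimension. Suppose it does not. Then an equation $\sum_{v\in c}\la\ell_v,\nu_v\ra={\rm const}$ holds for all $\nu\in\conv F_c$, with some $\ell_u$ non-constant on $S_u$. Take two copies of the definable relation $F_c$ that share all nodes except $u$. The value of $\ell_u$ is the same at both copies of $u$. Each tuple of $F_c$ can be used in both copies, so this value is not constant. We have obtained a wire.

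Clearly $S\subseteq\Phi(S)$. Let $a\in\Phi(S)_v$, and replace $\mu_v$ by $(1-\eta)\mu_v+\eta\delta_a$. For $c\ni v$ let $t\in R_c$ be a tuple witnessing $a\in\Phi(S)_v$. The new marginals at $c$ equal $\eta t+(1-\eta)y$, where
\[
y_v=\mu_v\,,\qquad y_u=\frac{\mu_u-\eta\delta_{t_u}}{1-\eta}\,,\quad u\ne v\,.
\]
By the first claim $y\in\conv F_c$ for small $\eta>0$. The new point is therefore feasible, and $a\in S_v$.
\end{proof}

\begin{lemma}\label{depth}
If there is no wire, then $L^h_v=L_v=S_v$ for all $v$.
\end{lemma}
\begin{proof}
Unroll $h$ rounds of $\Phi$ into a tree with root $v$. Each node of depth less than $h$ receives a copy of every constraint containing its original, and the other nodes of these copies are its children. The root labels of admissible labelings form $L^h_v$.

Restrict the nodes of depth $h$, one at a time, to the definable sets $S_u$ of their originals. At the end the root labels form $\Phi^h(S)_v=S_v$. Suppose that $L^h_v\ne S_v$, and consider a step that changes the set of root labels.

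Let $z_0,\dots,z_h$ be the path from the node restricted in this step to the root. Let $Y_j$ and $X_j$ be the sets of labels of $z_j$ that extend to its subtree before and after the step. Then $\emptyset\ne X_j\subsetneq Y_j$ for all $j$, because an equality would propagate to the root. There are at most $3^{|D|}$ nested pairs of sets. Hence $(X_i,Y_i)=(X_j,Y_j)=(X,Y)$ for some $i<j$.

Let $Q\subseteq Y\times Y$ consist of the label pairs of $(z_i,z_j)$ that extend to the subtree of $z_j$ before the step. This relation is definable. Regard it as a directed graph. Every $b\in Y$ has a predecessor, and it has one in $X$ if and only if $b\in X$. Following predecessors, we find a directed cycle inside $X$ and another inside $Y\setminus X$.

Now impose $Q$ on both $(u,u')$ and $(u',u)$ for two nodes $u,u'$. No arc leaves $X$, so every feasible $\nu$ satisfies $\nu_u(X)\le\nu_{u'}(X)\le\nu_u(X)$. Assigning the uniform distribution on a directed cycle to both nodes is feasible. The common value can thus be both $1$ and $0$, and we have a wire.
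\end{proof}

A {\em kernel} $T$ is a family of linear maps $T_L\colon\Delta(L)\to\Delta(L)$, $L\in\SL$. It acts on tuples coordinatewise and does not increase $\ell_1$-distances.

\begin{lemma}\label{kernel}
Suppose a kernel $T$ has positive entries and maps every tuple of every box $B$ to the interior of $\conv B$. Then its stationary distributions form an interior table.
\end{lemma}
\begin{proof}
By convexity $T$ maps all of $\conv B$ to its interior. For $t\in B$ the points $T^mt$ converge to the tuple $\sigma$ of stationary distributions. So $\sigma\in\conv B$, and $\sigma=T\sigma$ is interior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tablewire}]
If a table exists, then for every feasible network the point $(\sigma_{L_v})_v$ is interior to $P(I)$ in the affine hull of $\prod_v\Delta(L_v)$. An identity $\la\ell,\mu_u\ra=\la\ell,\mu_v\ra$ on $P(I)$ then forces $\ell$ to be constant on $L_u$. So there is no wire.

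Assume now that there is no wire. We apply the lemmas to a network built from $\Gamma$ itself. Its nodes are the triples $(L,a,i)$ with $a\in L\in\SL$ and $i\in[r]$, each with the list tree of $L$ attached. For every box $B=R\cap\prod_jL_j$, every $t\in B$ and all distinct $i_1,\dots,i_k\in[r]$, apply $R$ to the nodes $(L_j,t_j,i_j)$. The network is feasible, since $(L,a,i)\mapsto a$ extends to an admissible labeling.

Assign the set $L$ to each node $(L,a,i)$. Inside each list tree, assign the labels used by the admissible labelings of that tree. This family is contained in its image under $\Phi$. By Lemma~\ref{depth} the support at $(L,a,i)$ contains $L$, and by the list tree it equals $L$.

Average a relative interior point over the permutations of $[r]$. Its marginal at $(L,a,i)$ then does not depend on $i$, and we define $T_L\delta_a$ to be this marginal. The kernel $T$ has positive entries. By Lemma~\ref{fulldim} it maps each tuple of each box to an interior point. Lemma~\ref{kernel} gives the table, and Lemma~\ref{depth} gives the bound on the rounds.
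\end{proof}

\subsection{Mobility}

The second criterion asks whether any label can be exchanged for any other by a change of bounded depth. For $a\in L\in\SL$ put $M_0(L,a)=\{a\}$. Let $M_{j+1}(L,a)$ consist of all $b\in L$ with the following property. For every box $B$, every position $i$ with $L_i=L$ and every $t\in B$ with $t_i=a$, there is $t'\in B$ with
\begin{equation}\label{witness}
t'_i=b\,,\qquad t'_k\in M_j(L_k,t_k)\quad\mbox{for }k\ne i\,.
\end{equation}
These sets increase with $j$. Fix $p\ge1$ at which all of them have reached their limits $M(L,a)$. The {\em rank} of the move from $a$ to $b\in M(L,a)$ is the least $j$ with $b\in M_j(L,a)$.

\begin{definition}\label{classes}
$\Gamma$ is {\em mobile} if $M(L,a)=L$ for all $a\in L\in\SL$. It belongs to class (A) if it is mobile, to class (B) if it has an interior table but is not mobile, and to class (C) if it has no interior table.
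\end{definition}

The next lemma shows in particular that these classes are disjoint.

\begin{lemma}\label{ramp}
If $\Gamma$ is mobile, there are kernels $T_0={\rm Id},T_1,\dots,T_p$ with the following properties. For $1\le j\le p$, applying either $T_{j-1}$ or $T_j$ to each coordinate maps $\conv B$ into itself, for every box $B$. The kernel $T_p$ satisfies the assumptions of Lemma~\ref{kernel}.
\end{lemma}
\begin{proof}
For a small $\eta>0$ define on each list
\[
T_j\delta_a=\delta_a+\sum_{b\colon 1\le\rk(a\to b)\le j}\eta^{\rk(a\to b)}(\delta_b-\delta_a)\,.
\]
Fix $t\in B$. Identify the move from $t_i$ to $b\ne t_i$ with the vector having $\delta_b-\delta_{t_i}$ in position $i$ and zeros elsewhere. The moves form a basis of the direction space of $\prod_i\Delta(L_i)$. For each move $m$, condition~\eqref{witness} gives $t'\in B$ such that $w_m=t'-t$ equals $m$ plus a sum of moves of smaller rank. Thus the $w_m$ form another basis, and each $m$ equals $w_m$ plus a linear combination of vectors $w_{m'}$ of smaller rank.

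Applying $T_{j-1}$ or $T_j$ to each coordinate of $t$ gives $t+\sum_{m\in U}\eta^{\rk m}m$. Here $U$ consists of all moves of rank less than $j$ and some moves of rank $j$. In the second basis this point is
\[
t+\sum_{m\in U}\eta^{\rk m}\big(1+O(\eta)\big)w_m\,.
\]
For small $\eta$ it lies in the full-dimensional simplex with vertices $t$ and $t+w_m$, all of which belong to $B$. For $T_p$ the set $U$ contains all moves, so the point is interior. Linearity completes the proof.
\end{proof}

For the opposite case we use the following tree ${\cal T}(L,a)$, cut at a suitable depth. Its root has {\em type} $(L,a)$. A node of type $(L,a)$ has one child constraint $B$ for each triple $(B,i,t)$ occurring in~\eqref{witness}. It occupies position $i$, and the other positions $k$ are occupied by new nodes of types $(L_k,t_k)$. Each node is restricted to its list. The second components of the types form an admissible labeling, the {\em type labeling}.

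\begin{lemma}\label{frozen}
If $\Gamma$ is not mobile, then $M(L,a)\cap M(L,b)=\emptyset$ for some list $L$ and some $a,b\in L$.
\end{lemma}
\begin{proof}
Two facts follow from~\eqref{witness} by induction on $j$.
\begin{itemize}
\item Let $x$ be an admissible labeling of a tree of boxes. The label of a node $v$ can be changed to any $b\in M_j(L_v,x_v)$, keeping admissibility. This affects only nodes $u$ at distance less than $j$, and their new labels lie in $M(L_u,x_u)$.
\item If an admissible labeling of ${\cal T}(L,a)$ agrees with the type labeling at depth $j$, then its root label is in $M_j(L,a)$.
\end{itemize}
Changing the root of ${\cal T}(L,a)$ twice shows that $b\in M(L,a)$ implies $M(L,b)\subseteq M(L,a)$.

Suppose that for each list $L$ the sets $M(L,a)$ intersect pairwise. Let $Z_L$ be a minimal one among them. Then $M(L,b)=Z_L$ for every $b\in Z_L$, and so $Z_L\subseteq M(L,a)$ for all $a\in L$.

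Take any $a,b\in L$, and cut ${\cal T}(L,a)$ at depth $2p$. Since its constraints are boxes, it has an admissible labeling with root label $b$. For each node $u$ of depth $p$ in turn, change its label to one in $Z_{L_u}$. The root is not affected, and labels that are already in their sets $Z$ stay there. Next, relabel the subtree of each such $u$: start from its type labeling and change the label of $u$ to the one just obtained. The result is admissible, has root label $b$, and agrees with the type labeling at depth $2p$. Hence $b\in M(L,a)$, and $\Gamma$ is mobile.
\end{proof}

\section{Projections Under Hard Constraints}\label{projection}

A repair rule maps estimates $\mu$ to points $\mu'\in P(I)$. It has {\em radius} $H$ if $\mu'_v$ depends only on the network and the estimate within distance $H$ of $v$.

\begin{theorem}\label{upper}
Let $\Gamma$ have an interior table, and let $I$ be feasible of degree at most $d$, where $d\ge2$. There are repair rules with the following guarantees.
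\begin{itemize}
\item[(i)] $\max_v\|\mu'_v-\mu_v\|\le K\max_c\eps_c$, with $K$ independent of $d$.
\item[(ii)] If balls of radius $j$ have at most $g(j)$ nodes, where $g(j)=e^{o(j)}$, then $\|\mu'-\mu\|\le K_{d,g}\sum_c\eps_c$.
\item[(iii)] If $\sum_c\eps_c\le\eps n$ with $0<\eps\le1$, then $\|\mu'-\mu\|\le K_d\,\eps^{\kappa/\log d}\,n$. The radius is at most $K\log(2/\eps)$.
\item[(iv)] If $\Gamma$ is mobile, then $\|\mu'-\mu\|\le K_d\sum_c\eps_c$. The radius is at most $K$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\sigma_v=\sigma_{L_v}$. Choose $\gamma>0$ such that, for every box $B$, the ball of radius $\gamma$ around the table point, taken in the affine hull, lies in $\conv B$.

{\em Removing unsupported labels.} Let $e^j_v=\mu_v(D\setminus L^j_v)$. If $a\notin L_v^{j+1}$, there is a constraint $c\ni v$ in which every allowed tuple with $a$ at $v$ leaves $L^j_u$ at another node $u$. Therefore
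\[
\mu_v(a)\le\eps_c+\sum_{u\in c\setminus\{v\}}e^j_u\,.
\]
By Theorem~\ref{tablewire} we have $L_v=L^h_v$. Starting from $e^0_v=0$, induction gives $e^h_v\le K\max\{\eps_c\colon\dist(v,c)<h\}$. Redistribute this mass according to $\sigma_v$, and call the result $\tilde\mu$.

The point of $\conv R_c$ nearest to $\mu_c$ comes from a distribution with mass at most $\eps_c+\sum_{v\in c}e^h_v$ outside $B_c$. Hence
\[
\tilde\eps_c:=\dist(\tilde\mu_c,\conv B_c)\le K\Big(\eps_c+\sum_{v\in c}e_v^h\Big).
\]
Put $\alpha_c=\min\{1,2\tilde\eps_c/\gamma\}$. Both families $(\alpha_c)$ and $(\|\tilde\mu_v-\mu_v\|)$ have maximum at most $K\max_c\eps_c$ and sum at most $K_d\sum_c\eps_c$.

{\em Mixing with a decaying weight.} Let $\rho=(1+\gamma/(4r))^{-1}$. For $H\in\{0,1,\dots,\infty\}$ define
\begin{equation}\label{mix}
\lambda_v=\max\Big\{\rho^H,\ \max_c\alpha_c\,\rho^{\dist(v,c)}\Big\},\qquad \mu'_v=(1-\lambda_v)\tilde\mu_v+\lambda_v\sigma_v\,.
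\end{equation}
To check feasibility, fix $c$ and let $\lambda=\min_{v\in c}\lambda_v$. Then $\alpha_c\le\lambda\le\lambda_v\le\lambda/\rho$ for $v\in c$. If $\lambda=0$, then $\mu'_c=\tilde\mu_c\in\conv B_c$. Otherwise let $y\in\conv B_c$ be nearest to $\tilde\mu_c$. We have $\mu'_c=(1-\lambda)y+\lambda(\sigma_c+z)$, where
\[
\lambda z_v=(1-\lambda)(\tilde\mu_v-y_v)+(\lambda_v-\lambda)(\sigma_v-\tilde\mu_v)\,.
\]
Thus $\|z\|\le(1-\lambda)\tilde\eps_c/\lambda+2r(1/\rho-1)\le\gamma$, and $\mu'_c\in\conv B_c$.

This step moves node $v$ by at most $2\lambda_v$. With $H=\infty$ we obtain (i). We also obtain (ii), since $\sum_v\lambda_v\le r\sum_c\alpha_c\sum_j\rho^jg(j)$. For finite $H$ only constraints at distance less than $H$ matter in~\eqref{mix}, so
\[
\frac1n\sum_v\lambda_v\le\rho^H+K_d\,(dr)^H\eps\,.
\]
The choice $H=\lfloor\log(1/\eps)/(2\log(dr))\rfloor$ proves (iii).

{\em The mobile case.} Use the table of stationary distributions of $T_p$. Extend the kernels of Lemma~\ref{ramp} by $T_{ip+j}=T_jT_p^{\,i}$ for $0\le j<p$. Any two consecutive kernels can still be combined coordinatewise without leaving $\conv B$. Fix a multiple $H$ of $p$ such that $T_H$ maps all of $\Delta(L)$ to within $\gamma/(2r)$ of $\sigma_L$, for every $L$. For $\tau\in(0,1)$ let $\SC_\tau=\{c\colon\alpha_c>\tau\}$, and define
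\begin{equation}
j_v(\tau)=\max\{0,\,H-\dist(v,\SC_\tau)\}\,,\qquad\mu'_v=\int_0^1T_{j_v(\tau)}\tilde\mu_v\,d\tau\,.
\end{equation}
The integrand is a step function of $\tau$.

Fix $c$. If $\alpha_c=1$, then $\mu'_c=T_H\tilde\mu_c\in\conv B_c$. Otherwise apply the same integral to the point $y\in\conv B_c$ nearest to $\tilde\mu_c$, and call the result $y'$. The indices $j_v(\tau)$, $v\in c$, differ by at most one, so the integrand lies in $\conv B_c$. For $\tau<\alpha_c$ they all equal $H$, so the integrand lies there together with a ball of radius $\gamma/2$. Hence $\conv B_c$ contains the ball of radius $\alpha_c\gamma/2=\tilde\eps_c$ around $y'$. Since $\|\mu'_c-y'\|\le\tilde\eps_c$, the point $\mu'_c$ is feasible.

Finally, $\|\mu'_v-\tilde\mu_v\|\le2\max\{\alpha_c\colon\dist(v,c)<H\}$, which gives (iv).
\end{proof}

\section{Lower Bounds}\label{lower}

\subsection{Languages That Are Not Mobile}

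\begin{lemma}\label{trees}
If $\Gamma$ is not mobile, then $\omega_d(\eps)\ge\kappa_d\,\eps^{K/\log d}$ for all large $d$ and $0<\eps\le1$. This holds already on trees.
\end{lemma}
\begin{proof}
Take $L,a,b$ from Lemma~\ref{frozen}. Build ${\cal T}(L,a)$ and ${\cal T}(L,b)$ to depth $H\ge1$, using $m\ge2|D|$ copies of every child constraint, each with its own new nodes. Identify the two roots, and enforce the lists by list trees. The resulting tree is feasible, has degree at most $Km$, and has $n\le(Km)^H$ nodes.

Let the estimate $\mu$ be the type labeling with root label $a$, extended admissibly to the list trees. Only constraints at the root are violated, so $\sum_c\eps_c\le Km$.

Let $\nu\in P(I)$. For a node $v$ of type $(L',a')$ put $e_v=\nu_v(L'\setminus M(L',a'))$. Suppose $v$ has depth less than $H$, and let $b'\in L'\setminus M(L',a')$. Then~\eqref{witness} fails for some triple $(B,i,t)$. In each of the $m$ corresponding constraints, label $b'$ at $v$ forces some child out of its set $M$. So $\nu_v(b')$ is at most the sum of $e_u$ over the children in that constraint. Summing over the copies and over $b'$ gives
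\[
\sum_{u\ \mathrm{child\ of}\ v}e_u\ \ge\ \frac{m}{|D|}\,e_v\,.
\]
The sets $M(L,a)$ and $M(L,b)$ are disjoint, so the root has $e_v\ge1/2$ in one of the two trees. At depth $H$ we have $\|\nu_u-\mu_u\|\ge e_u$ and $e_u\le1$. Hence both $\dist(\mu,P(I))$ and $n$ are at least $(m/|D|)^H/2$.

The residual per node is thus at most $Km(|D|/m)^H$, and the distance per node is at least $K^{-H}$. Take $m=\lfloor d/K\rfloor$, and take the least $H$ for which the former bound is at most $\eps$. Then $H\le K_d+\log(1/\eps)/\log(m/|D|)$, which proves the claim.
\end{proof}

\subsection{Languages Without an Interior Table}

By Theorem~\ref{tablewire} such a language has a wire $W$ with terminals $u,v$. Rescale and shift $\ell$ so that its value ranges over $[0,1]$. Let $\nu^0,\nu^1\in P(W)$ have values $0$ and $1$, and put $\nu^s=(1-s)\nu^0+s\nu^1$.

For even $m$ take copies $W_1,\dots,W_m$. Let $z_i$ be the terminal $v$ of $W_i$ for odd $i$, and its terminal $u$ for even $i$. For $i<m$ identify $z_i$ with the terminal of the same name in $W_{i+1}$. The resulting {\em chain} $I_m$ has $\Theta(m)$ nodes, bounded degree and linear growth. Using $\nu^s$ in all copies gives a feasible point $\mu^s$. Every feasible point has one common {\em wire value} $w\in[0,1]$ at $z_1,\dots,z_m$.

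\begin{lemma}\label{chain}
Let $\Gamma$ have no interior table.
\begin{itemize}
\item[(i)] The chain $I_m$ has an estimate whose residuals are all at most $2/m$ and whose distance from $P(I_m)$ is at least $\kappa n$.
\item[(ii)] Let $\delta>0$. Suppose a rule of radius less than $m/2-1$ returns a feasible point whenever its input is, at every node, within $\delta$ of a point of $P(I_m)$. Then it moves some feasible input by at least $\kappa n$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Assign $\nu^{i/m}$ to all nodes of $W_i$ other than $z_{i-1}$. Each residual is at most $2/m$. The distance to a feasible point with wire value $w$ is at least $\kappa\sum_{i=1}^m|i/m-w|\ge\kappa m/4$.

(ii) Let $|s-s'|\le\delta/2$. Consider the input that equals $\mu^s$ on the first half of the chain and $\mu^{s'}$ on the rest. Its output is feasible. It agrees at $z_1$ with the output for $\mu^s$, and at $z_m$ with the output for $\mu^{s'}$. These two outputs therefore have the same wire value. Consequently the outputs for $\mu^0$ and $\mu^1$ have the same wire value. For one of these two inputs the value changes by at least $1/2$ at all $m$ terminals.
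\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The classes of Definition~\ref{classes} are exhaustive, and they are disjoint by Lemmas~\ref{kernel} and~\ref{ramp}. Theorem~\ref{upper}(iv) gives (A). Theorem~\ref{upper}(iii) and Lemma~\ref{trees} give (B). Lemma~\ref{chain}(i) gives (C). For large $d$ the three behaviors exclude each other.

Lists, boxes and the sets $M(L,a)$ are computed by finite iterations. A table exists if and only if every $\conv B$ has full dimension and the boxes carry strictly positive distributions whose marginals depend only on the list. This is checked by rank computations and one linear program.
\end{proof}

\section{Application to Algorithmic Schemes}\label{applications}

Equip a feasible network with finite potentials $\theta_v$ and $\theta_c$ of absolute value at most $U$. Soft factors are covered by adding full relations $D^k$ to $\Gamma$, which changes neither the lists nor the class. The relaxation minimizes
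\[
E(\mu,\pi)=\sum_v\la\theta_v,\mu_v\ra+\sum_c\la\theta_c,\pi_c\ra
\]
over the local polytope. Let $E^*$ be its optimum.

\paragraph{Optimizing Projection.}
Suppose a solver supplies distributions $\mu_v$ and $\pi_c$, where $\pi_c$ may be inconsistent with $\mu_c$ and may use forbidden tuples. Let $\xi_c$ be the forbidden mass of $\pi_c$ plus the distance between its marginals and $\mu_c$. Then $\eps_c(\mu)\le2r\xi_c$. Repair $\mu$ by Theorem~\ref{upper}. Then, following \citet{SS12}, let $\pi'_c$ minimize $\la\theta_c,\cdot\ra$ among the distributions on $R_c$ with marginals $\mu'_c$. These small programs are now feasible.

By \citet{Hoffman52}, the distance of a point from a non-empty polyhedron is at most its constraint violation times a constant that depends only on the constraint matrix. So the program for $c$ has a feasible point within $K(\xi_c+\|\mu'_c-\mu_c\|)$ of $\pi_c$. Therefore
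\begin{equation}\label{energy}
E^*\le E(\mu',\pi')\le E(\mu,\pi)+KU\Big(\sum_c\xi_c+d\,\|\mu'-\mu\|\Big).
\end{equation}
Only the finite potentials enter this bound.

\paragraph{Finite Values of Infinity.}
Implementations often allow forbidden tuples at an additional cost $\Lambda U$. Call $\Lambda$ {\em exact} for a network if this leaves the optimal value of the relaxation unchanged for all potentials bounded by $U$.

\begin{theorem}\label{penalty}
For every $d$ there is a value $\Lambda$ that is exact on all feasible networks of degree at most $d$ if and only if $\Gamma$ is in class (A). For every $d$ and every subexponential growth bound there is such a value if and only if $\Gamma$ is in class (A) or (B).
\end{theorem}
\begin{proof}
In the penalized relaxation $\xi_c$ is just the forbidden mass. By Theorem~\ref{upper}(iv) or (ii), the last term of~\eqref{energy} is at most a constant times $U\sum_c\xi_c$. Any $\Lambda$ above this constant is exact.

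Conversely, let $\Lambda$ be exact and let $\mu$ be any estimate. Couple each coordinate of $\mu_c$ optimally with that of the nearest point of $\conv R_c$. This gives a distribution with marginals $\mu_c$ and forbidden mass at most $\eps_c$. Hence for all unary potentials with $\|\theta\|_\infty\le1$,
\[
\min_{\nu\in P(I)}\la\theta,\nu-\mu\ra\le\Lambda\sum_c\eps_c(\mu)\,.
\]
By the minimax theorem $\dist(\mu,P(I))\le\Lambda\sum_c\eps_c(\mu)$. Lemma~\ref{trees} excludes a uniform $\Lambda$ outside class (A). In class (C), Lemma~\ref{chain}(i) forces $\Lambda\ge\kappa n$ on chains, which have linear growth.
\end{proof}

\paragraph{Message Passing.}
Consider synchronous algorithms in which a node initially knows only the potentials that involve it. In each round it exchanges messages with its neighbors, and at the end it outputs its marginal. This covers parallel first order schemes with local updates, whether or not their iterates are feasible.

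\begin{theorem}\label{rounds}
In classes (A) and (B), for $d\ge2$ and $0<\delta<1$, a feasible point with energy at most $E^*+\delta Un$ is found on every feasible network of degree at most $d$ in $K_d\,\delta^{-K\log d}$ rounds, with linear work per round.

In class (C) there are fixed $d$ and $\delta$ for which this task needs $\Omega(n)$ rounds. This holds even with unbounded messages, a network known in advance, shared randomness and success probability $3/4$.
\end{theorem}
\begin{proof}
Minimize the convex function $E+(U/\eps)\sum_c\xi_c$ over the product of the node and factor simplices by the projected subgradient method. The domain has Euclidean diameter at most $K_d\sqrt n$, and subgradients have Euclidean norm at most $K_dU\sqrt n/\eps$. So the averaged iterate is optimal within $\eps Un$ after $K_d\eps^{-4}$ local steps, with a step size independent of $n$. The minimum is at most $E^*$, and $|E|\le(1+d)Un$. Hence this iterate satisfies $E\le E^*+\eps Un$ and $\sum_c\xi_c\le K_d\eps n$. By~\eqref{energy} and Theorem~\ref{upper}(iii), its projection has energy at most $E^*+K_dU\eps^{\kappa/\log d}n$. It remains to take $\eps=(\delta/K_d)^{K\log d}$.

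In class (C) use the chain $I_m$. Put the unary potential $s_1\ell$ on $z_1,\dots,z_{m/2}$ and $s_2\ell$ on the other $z_i$, where $s_1,s_2=\pm1$. A feasible point has energy $(s_1+s_2)mw/2$. For a small fixed $\delta$, a successful output has $w<1/2$ for the signs $(+,+)$ and $w>1/2$ for $(-,-)$.

With fewer than $m/2-1$ rounds, $z_1$ cannot distinguish $(+,-)$ from $(+,+)$, and $z_m$ cannot distinguish it from $(-,-)$. On input $(+,-)$, each of the following events thus has probability at least $3/4$: the value at $z_1$ is below $1/2$, the value at $z_m$ is above $1/2$, and the output is feasible. They cannot all occur, a contradiction.
\end{proof}

\section{Examples}\label{examples}

If all projections of all relations equal $D$, then $D$ is the only list. Both tests then take time polynomial in the size of the relation tables.

\begin{example}[Class (A)]
For the Boolean constraint $x_1+\dots+x_k\le1$, $k\ge2$, the move from $1$ to $0$ has rank $1$ and the opposite move has rank $2$. For the slope constraint $|x-y|\le1$ on $\{1,\dots,q\}$, the move from $a$ to $a+1$ has rank at most $a$, by induction. Symmetry and transitivity give all other moves.
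\end{example}

\begin{example}[Class (B)]
Consider $x\ne y$ with at least three labels, or a parity check of length at least three. The convex hull has full dimension, and the uniform distribution on the relation has uniform marginals. So the uniform distribution is an interior table. In both cases $M_1(D,a)=\{a\}$ for all $a$, so neither language is mobile.
\end{example}

\begin{example}[Class (C)]
For the Boolean constraint $x\le y$ of \citet{SS12}, every point $(\sigma,\sigma)$ lies on the boundary. For $x_1+\dots+x_k=1$, $k\ge2$, the convex hull has no interior. Adding hard unary constraints to $x\ne y$ also leads to class (C), because a list of two labels gives a box without interior. Arbitrary finite unary potentials, in contrast, are covered by Theorem~\ref{rounds}.
\end{example}

\section{Conclusions}\label{conclusions}

Whether infeasible estimates can be repaired independently of the model size is a decidable property of the hard constraints. If any repair with this guarantee exists, then arc consistency followed by mixing with a fixed table provides one, and the optimizing projection extends to infinite potentials. Otherwise the constraints express a wire, and maintaining feasibility during local iterations does not help either.

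The lower bounds concern the worst networks over a given language, and the constants depend on that language. The classification also leaves open the cost of global algorithms within class (C). That class contains both order constraints, whose linear optimization reduces to a minimum cut, and languages that encode arbitrary linear programs.

\end{document}
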